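# Normal Quartic Polynomials with a Minimum Manifold of Small Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local minimizers of a quartic polynomial in $n$ variables may fill a manifold. We show that one such manifold, of codimension $c$, restricts the form of the whole polynomial. If the manifold lies in no hyperplane, the polynomial is a sum of $c$ squares of quadratics and a quartic in at most $9c^3$ linear forms. The order $c^3$ is optimal. In general there is one more term, which vanishes to second order on the affine hull of the manifold. It follows that the polynomial has at most $2^{25c^3}n^c$ critical levels. For a rational normal quartic with such a manifold, given $c$ and a positive lower bound for the leading form on the unit sphere, a randomized algorithm finds an $\epsilon$-global minimizer in time $2^{O(c^3)}n^{O(c)}$ times a polynomial in the input size. The manifold need not be known, nondegenerate, or globally minimizing. The problem becomes NP-hard for $c=3$ if the manifold consists merely of critical points, and for $c=2$ if the degree is six.

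**Key words.** global optimization, normal quartic polynomial, minimum manifold, minimum level, tensor

**AMS subject classifications.** 90C26, 90C60, 14P05

## 1. Introduction

A quartic polynomial is *normal* if its leading form is positive definite. This class was introduced by Qi and Teo [15], who bounded the norms of its global minimizers. In [14], Qi studied surfaces of extrema of a polynomial $f$ through the factors of $f$ minus a constant, and used quadratic factors to locate the global minimizers of a normal quartic.

In [16], Qi, Wan, and Yang proposed global descent algorithms for normal quartics. Since local minimizers may form manifolds, they counted *minimum levels* and *critical levels*, that is, the values of $f$ at local minimizers and at critical points. They proved that these are finite in number, so an algorithm that keeps moving to a lower local minimizer must stop. The number can be exponential: a sum of $n$ generic univariate double wells has $2^n$ minimum levels.

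In that argument a manifold of minimizers is an obstacle. We ask instead what it reveals about $f$. Factorization detects such a manifold when it is a hypersurface, but in higher codimension there need be no factor. Suppose, then, that $f$ has a manifold $Z$ of local minimizers of codimension $c$, with $n$ much larger than $c$. What does $f$ look like? How many other minimum levels can it have? Is it still hard to minimize?

Let $e$ be the codimension of the affine hull of $Z$. We prove that

$$
f(x)=f(Z)+\sum_{j=1}^{c-e}q_j(x)^2+\sum_{a,b=1}^{e}\lambda_a(x)\lambda_b(x)\,r_{ab}(x)+g(\Lambda x). \tag{1}
$$

Here $q_j$ and $r_{ab}$ have degree at most two, the $\lambda_a$ are affine equations of the hull, $g$ has degree at most four, and $\Lambda$ is a matrix with at most $9c^3$ rows. For fixed $c$, we deduce that the number of levels is polynomial in $n$, and we obtain a randomized polynomial time algorithm for $\epsilon$-global minimization in the normal case.

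Choi, Lam, and Reznick [5] showed that a nonnegative quartic form in four variables with infinitely many real projective zeros is a sum of squares. In arbitrary dimension, the closest results we know relate singular loci to Schmidt rank [18, 1]. In particular, Kazhdan, Lampert, and Polishchuk [9, Theorem 1.4] showed that a real quartic form whose real singular points have Zariski closure of codimension $c$ is a sum of at most $3c$ products of forms of lower degree. Such products may contain arbitrary cubic factors, and a single cubic factor already makes minimization NP-hard (Proposition 12). Formula (1) says that local minimality excludes this: $f$ is a polynomial in boundedly many polynomials of degree at most two.

Barvinok [3] and Grigoriev and Pasechnik [7] gave polynomial time algorithms for real equations built from a fixed number of *given* quadratics. In our problem only the coefficients of $f$ are given. Moreover, (1) involves $O(c^3)$ linear and quadratic polynomials, while our exponent of $n$ is $O(c)$.

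Section 2 fixes the notation and builds a local model of $f$ at each point of $Z$. In section 3, we glue these models to prove (1) and describe the shape of $Z$. In section 4, we bound the number of critical levels. The algorithm is given in section 5. Section 6 examines the sharpness of the bounds and the hypotheses, and section 7 contains final remarks.

## 2. Tensors and minimum manifolds

We use the Euclidean norm and write

$$
f(x)=Ax^4+Mx^3+Px^2+px+p_0,\qquad [A]=\min\{Ax^4:\|x\|=1\}.
$$

Thus $f$ is normal when $[A]>0$. Normality is not needed before section 5.

A *minimum manifold* of $f$ is a nonempty connected smooth submanifold $Z\subset\mathbb R^n$ all of whose points are local minimizers of $f$. It need not be closed, and no assumption is made on the rank of the Hessian. The function $f$ is constant on $Z$, and we call this constant $f(Z)$. Let $c\ge1$ be the codimension of $Z$, let $e$ be that of its affine hull, and put $d=c-e$.

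We homogenize. Let $V=\mathbb R^{n+1}$, and let $F$ be the totally symmetric fourth order tensor on $V$ with

$$
Fv^4:=F(v,v,v,v)=\xi^4\big(f(x/\xi)-f(Z)\big)\qquad\text{for }v=(\xi,x),\ \xi\neq0 .
$$

Let $C=\{\xi(1,x):\xi>0,\ x\in Z\}$ and $V_0=\operatorname{span}C$. Then $V_0$ has codimension $e$ in $V$. For $x\in C$, the tangent space $T_x$ of $C$ contains $x$ and has codimension $d$ in $V_0$. Each $x\in C$ is a local minimizer of $Fv^4$. Hence $F(x,x,x,\cdot)=0$, and the bilinear form

$$
B_x=F(x,x,\cdot,\cdot)
$$

is positive semidefinite.

As in [9], we begin by expanding along the manifold. Near $x\in C$, parametrize $C$ by

$$
t\mapsto x+t+\sigma(t,t)+\rho(t)+O(\|t\|^4),\qquad t\in T_x,
$$

where $\sigma$ is symmetric bilinear, $\rho$ is homogeneous cubic, and both take values in $V_0$. Substitute this for $v$ in $F(v,v,v,y)=0$. The terms of degrees one, two, and three give, for $t,t'\in T_x$ and $y\in V$,

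$$
B_x(t,y)=0, \tag{2}
$$

$$
F(x,t,t',y)=-B_x(\sigma(t,t'),y), \tag{3}
$$

$$
F(t,t,t,y)=-6F(x,t,\sigma(t,t),y)-3B_x(\rho(t),y). \tag{4}
$$

Write $B_x(v,y)=\frac23\langle Jv,Jy\rangle$ with $J$ linear. By (2), $J(V_0)$ has dimension at most $d$. Compose $J$ with the orthogonal projection onto $J(V_0)$, and embed that space isometrically in $\mathbb R^d$. This gives a linear map $\ell_x:V\to\mathbb R^d$ such that

$$
B_x(v,y)=\tfrac23\langle \ell_xv,\ell_xy\rangle\quad(v\in V_0,\ y\in V),\qquad T_x\subset\ker\ell_x,\qquad V=V_0+\ker\ell_x. \tag{5}
$$

For a symmetric bilinear map $q:V\times V\to\mathbb R^d$, let $G_q$ be the tensor of the quartic form $\|q(v,v)\|^2$. Explicitly,

$$
3G_q(a,b,y,z)=\langle q(a,b),q(y,z)\rangle+\langle q(a,y),q(b,z)\rangle+\langle q(a,z),q(b,y)\rangle. \tag{6}
$$

The next proposition compares $F$ with a sum of $d$ squares at one point of $C$.

**Proposition 1 (local model).** *For every $x\in C$ there is a symmetric bilinear map $q^x:V\times V\to\mathbb R^d$ such that $H^x=F-G_{q^x}$ satisfies, for all $t,t'\in T_x$ and $y\in V$,*

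$$
q^x(x,t)=0,\qquad H^xt^4=0,\qquad H^x(x,t,t',y)=0. \tag{7}
$$

*Proof.* Prescribe

$$
q^x(x,y)=\ell_xy,\qquad q^x(t,t')=-2\ell_x\sigma(t,t').
$$

Both rules assign the value $0$ to $q^x(x,t)$. Indeed, $\ell_xt=0$, while (3) and (2) give $B_x(\sigma(x,t),\cdot)=0$, so $\ell_x\sigma(x,t)=0$. Hence the rules extend to a symmetric bilinear map on $V$.

Write $\sigma=\sigma(t,t)$. By (2)–(5),

$$
Ft^4=-6F(x,t,t,\sigma)=6B_x(\sigma,\sigma)=\|q^x(t,t)\|^2 .
$$

By (6), (5), and (3),

$$
G_{q^x}(x,t,t',y)=-\tfrac23\langle\ell_xy,\ell_x\sigma(t,t')\rangle=F(x,t,t',y).\qquad\blacksquare
$$

When $e>0$, we must also control the directions that leave $V_0$.

**Proposition 2 (transversal directions).** *Let $x\in C$ maximize the rank of the restriction of $B_x$ to $V_0$, and let $q^x$ be the map constructed above. There is a bilinear map $m:\ker\ell_x\times T_x\to\mathbb R^d$ such that*

$$
F(t,t,t,y)=\langle m(y,t),q^x(t,t)\rangle\qquad(y\in\ker\ell_x,\ t\in T_x).
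$$

*Proof.* Fix such $y$ and $t$, and let $k\in V_0\cap\ker\ell_x$. Take a curve $x(\tau)$ in $C$ with $x(0)=x$ and $x'(0)=t$. The restriction of $B_{x(\tau)}$ to $V_0$ has constant rank for small $\tau$. So its kernel contains a smooth vector $k(\tau)\in V_0$ with $k(0)=k$.

Since $B_{x(\tau)}$ is positive semidefinite on all of $V$, we have $B_{x(\tau)}(k(\tau),y)=0$. Differentiation gives

$$
2F(x,t,k,y)=-B_x(k'(0),y)=0,
$$

where the last equality follows from (5).

Thus the linear form $F(x,t,\cdot,y)$ on $V_0$ factors through $\ell_x$. There is a unique $m(y,t)\in\ell_x(V_0)$ with

$$
F(x,t,v,y)=\tfrac13\langle m(y,t),\ell_xv\rangle\qquad (v\in V_0),
$$

and uniqueness makes $m$ bilinear. Now apply (4), noting that $B_x(\rho(t),y)=0$ by (5). ∎

## 3. Splitting along a minimum manifold

Local models at different points need not agree. The next proposition shows that, after an orthogonal transformation, they agree on a subspace of small codimension.

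**Proposition 3 (matching).** *Let $S$ be a finite-dimensional real vector space. Let $\psi,\chi:S\times S\to\mathbb R^d$ be symmetric bilinear maps with $\|\psi(v,v)\|=\|\chi(v,v)\|$ for all $v$. There are an orthogonal matrix $O$ and a subspace $S'\subset S$ of codimension at most $4d^2$ such that*

$$
\psi(w,v)=O\chi(w,v)\qquad(w\in S',\ v\in S).
$$

*Proof.* Put $\phi=(\psi,\chi)$, and give $\mathbb R^{2d}$ the bilinear form

$$
(\alpha,\beta)*(\alpha',\beta')=\langle\alpha,\alpha'\rangle-\langle\beta,\beta'\rangle.
$$

Polarizing $\phi(v,v)*\phi(v,v)=0$ gives

$$
\phi(a,a)*\phi(w,v)+2\,\phi(a,w)*\phi(a,v)=0. \tag{8}
$$

Let $E$ be the span of the values of $\phi$. It has a basis consisting of at most $2d$ vectors $\phi(a_i,a_i)$. Let

$$
S'=\{w:\phi(a_i,w)=0\text{ for all }i\}.
$$

Its codimension is at most $4d^2$.

By (8), if $w\in S'$ then $\phi(w,v)$ lies in the subspace $E_0$ of vectors in $E$ that are $*$-orthogonal to $E$. Every $(\alpha,\beta)\in E_0$ has $\|\alpha\|=\|\beta\|$. So $\beta\mapsto\alpha$ is a well-defined linear isometry between subspaces of $\mathbb R^d$. Extend it to $O$. ∎

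We can now prove the main structural result.

**Theorem 4 (splitting).** *Let $f$ have degree at most four. Let $Z$ be a minimum manifold of codimension $c\ge1$ whose affine hull has codimension $e$. Then $f$ has a representation* (1) *in which $\Lambda$ has $s\le9c^3$ rows. The $\lambda_a$ are affine functions of $\Lambda x$, and their common zero set is the affine hull of $Z$.*

*Proof.* Choose $x_0\in C$ as in Proposition 2 and put $T=T_{x_0}$. Since $C$ spans $V_0$, and by (5), there are $x_1,\dots,x_d\in C$ and a subspace $Y\subset\ker\ell_{x_0}$ with

$$
V_0=T\oplus\mathbb Rx_1\oplus\dots\oplus\mathbb Rx_d,\qquad V=V_0\oplus Y.
$$

Write $T_i,q^i,H^i$ for $T_{x_i},q^{x_i},H^{x_i}$.

For $1\le i\le d$, let $S_i=T\cap T_i$. It has codimension at most $d$ in $T$ and at most $2c$ in $V$. By (7),

$$
\|q^0(v,v)\|^2=Fv^4=\|q^i(v,v)\|^2\qquad(v\in S_i).
$$

Composing $q^i$ with an orthogonal matrix preserves (7). By Proposition 3, we may therefore assume that

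$$
q^0(w,v)=q^i(w,v)\qquad(w\in S_i',\ v\in S_i), \tag{9}
$$

where $S_i'$ has codimension at most $4d^2$ in $S_i$.

Define a symmetric bilinear map $q:V\times V\to\mathbb R^d$ on the blocks of the direct sum as follows:

- $q=q^0$ on $T\times T$;
- $q=m$ on $Y\times T$, and $q=0$ on $Y\times Y$;
- for $1\le i\le d$, $q(x_i,z)=q^i(x_i,z)$ whenever $z\in T\cup Y\cup\{x_i,\dots,x_d\}$.

Let $W_i$ be the subspace of all $w\in S_i'$ such that

$$
q(w,\cdot)=q^i(w,\cdot),\qquad H^i(x_i,w,\cdot,\cdot)=0. \tag{10}
$$

By (9), the first identity already holds on $S_i$, so it imposes at most $2cd$ linear conditions on $w$. By (7), the symmetric form $H^i(x_i,w,\cdot,\cdot)$ has $T_i$ in its kernel. It thus descends to the $c$-dimensional space $V/T_i$, and the second identity imposes at most $c^2$ conditions.

Hence $W_i$ has codimension at most $d+4d^2+2cd+c^2\le8c^2$ in $T$. The subspace

$$
W=T\cap W_1\cap\dots\cap W_d
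$$

has codimension at most $c+8c^3\le9c^3$ in $V$.

Put $H=F-G_q$. We claim that

$$
H(w,a,b,z)=0\qquad(w\in W,\ a,b\in V_0,\ z\in V). \tag{11}
$$

By linearity, we may take $a,b\in T\cup\{x_1,\dots,x_d\}$ and $z\in T\cup Y\cup\{x_1,\dots,x_d\}$.

Suppose first that none of $x_1,\dots,x_d$ occurs. For $t\in T$ we have $Ht^4=0$ by (7). For $y\in Y$ we have

$$
G_q(t,t,t,y)=\langle q^0(t,t),m(y,t)\rangle=F(t,t,t,y)
$$

by Proposition 2. Polarizing these two identities in $t$ gives (11).

Otherwise, let $i\ge1$ be the least index such that $x_i$ is one of $a,b,z$. Call the other two arguments $b'$ and $z'$. By the definition of $q$, the maps $q(x_i,\cdot)$ and $q^i(x_i,\cdot)$ agree at $b'$, $z'$, and $w$. They vanish at $w$, since $w\in T_i$. Also $q(w,\cdot)=q^i(w,\cdot)$ by (10). Formula (6) now gives

$$
G_q(x_i,w,b',z')=G_{q^i}(x_i,w,b',z').
$$

So $H(x_i,w,b',z')=H^i(x_i,w,b',z')=0$ by (10). This proves (11).

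Finally, write $v=v_0+y$ with $v_0\in V_0$ and $y\in Y$. Then

$$
Fv^4=\|q(v,v)\|^2+\big(Hv_0^4+4H(v_0,v_0,v_0,y)\big)+(\text{terms of degree at least two in }y).
$$

By (11), the middle term is unchanged when an element of $W$ is added to $v$. It is therefore a polynomial in the linear forms vanishing on $W$, which form a space of dimension at most $9c^3$. This space contains the $e$ coordinates of $y$, which define $V_0$. Setting $\xi=1$ gives (1). ∎

The splitting also describes the manifold itself. Since we may restrict $f$ to the affine hull of $Z$, it is enough to treat $e=0$.

**Corollary 5 (shape of the manifold).** *If $e=0$, there is a representation*

$$
f=f(Z)+q_1^2+\dots+q_k^2+g(\Lambda x)
$$

*with $k\le c$ and $s\le11c^3$, such that $x\mapsto(q_1(x),\dots,q_k(x),\Lambda x)$ is a submersion at some $\bar x\in Z$. Near $\bar x$, the local minimizers of $f$ are exactly the points where all the $q_j$ vanish and $\Lambda x$ is a local minimizer of $g$.*

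*Proof.* Start from (1), keeping the rows of $\Lambda$ independent. Write $q=(q_1,\dots,q_k)$ and $W=\ker\Lambda$. Choose $\bar x\in Z$ where the restriction of the Jacobian $q'(x)$ to $W$ has maximal rank.

Suppose this rank is less than $k$. Then near $\bar x$ on $Z$ there is a smooth unit vector $\mu(x)$ with $\mu(x)^Tq'(x)w=0$ for all $w\in W$. Let $Q$ be the Hessian of $\bar q=\mu(\bar x)^Tq$. Differentiating along $Z$ gives $t^TQw=0$ for all $t$ tangent to $Z$ at $\bar x$ and all $w\in W\cap\ker q'(\bar x)$.

Hence $W\cap\ker q'(\bar x)\cap\ker Q$ has codimension at most $k+c\le2c$ in $W$. The polynomial $\bar q$ is invariant under translation by this subspace. Transform $q$ orthogonally so that $q_k=\bar q$, add at most $2c$ rows to $\Lambda$, and absorb $q_k^2$ into $g$.

After at most $c$ such steps the rank equals $k$, and the map is a submersion at $\bar x$. The last assertion follows because $f-f(Z)$ is the composition of this submersion with $(y,u)\mapsto\|y\|^2+g(u)$. ∎

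## 4. The number of critical levels

Define

$$
\Phi(x)=\big(\nabla f(x),\ f(x)-x^T\nabla f(x)\big)\in\mathbb C^{n+1},\qquad \delta=2^{25c^3}n^c .
$$

The next proposition serves both this section and the following one. As in [3, 7], the point is that most gradient equations become linear once the values of a few polynomials are fixed.

**Proposition 6.** *Let $f$ have degree at most four and a minimum manifold of codimension $c\ge1$. For any $b_0,b_1\in\mathbb C^{n+1}$, the set*

$$
\{(x,\tau)\in\mathbb C^{n+1}:\Phi(x)=b_0+\tau b_1\} \tag{12}
$$

*has at most $\delta$ irreducible components.*

*Proof.* A linear change of $x$ preserves the form of (12). So we may assume in (1) that $g(\Lambda x)$ and the $\lambda_a$ depend only on $x_1,\dots,x_s$, where $s\le\min\{n,9c^3\}$.

Introduce $c$ new unknowns $\theta=(\mu,\nu)$, with the equations $\mu_j=q_j(x)$ and $\nu_a=\lambda_a(x)$. For $i>s$ we may then replace $\partial_if$ by

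$$
2\sum_j\mu_j\,\partial_iq_j(x)+\sum_{a,b}\nu_a\nu_b\,\partial_ir_{ab}(x).
$$

Thus (12) is isomorphic to the solution set of $n+c+1$ equations in $(x,\tau;\theta)$. Of these, $n-s$ have bidegree at most $(1,2)$, and the rest have bidegree at most $(4,2)$. Homogenize them to these bidegrees on $\mathbb P^{n+1}\times\mathbb P^c$. They become sections of ample line bundles.

We use the following form of Bézout's inequality. On an irreducible projective variety $X$ of dimension $r$, the common zero set of sections of ample line bundles $L_1,\dots,L_r$ has at most $L_1\cdots L_r\cdot X$ irreducible components. Indeed, if all the sections vanish on $X$, this holds because the intersection number is a positive integer. Otherwise, pass to the components of the divisor of a nonzero section and use induction on $r$.

In our case the intersection number is the coefficient of $\alpha^{n+1}\beta^c$ in

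$$
(\alpha+2\beta)^{n-s}(4\alpha+2\beta)^{s+c+1}.
$$

It is at most

$$
4^{s+c+1}\,2^c\binom{n+c+1}{c}\le 2^{18c^3+3c+2}(n+2)^c\le\delta.\qquad\blacksquare
$$

**Theorem 7 (number of levels).** *A polynomial of degree at most four with a minimum manifold of codimension $c\ge1$ has at most $2^{25c^3}n^c$ critical levels.*

*Proof.* Take $b_0=0$ and $b_1=(0,\dots,0,1)$. Then (12) is the graph of $f$ over its complex critical set, and $f$ is constant on each irreducible component of that set. ∎

In particular, on such a polynomial any global descent algorithm in the sense of [16] visits at most $2^{25c^3}n^c$ local minimizers, whatever directions it chooses.

## 5. A global minimization algorithm

Throughout this section, $f$ is a normal quartic with rational coefficients that has a minimum manifold of codimension at most $c$. A point $x$ is an *$\epsilon$-global minimizer* if $f(x)<\min f+\epsilon$.

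The algorithm does not compute (1). It uses only the following consequence, which says that the Legendre transform of $f$ has small algebraic degree.

**Proposition 8.** *There is a polynomial $D(v,z)$ with rational coefficients, where $v\in\mathbb C^n$ and $z\in\mathbb C$, such that*

$$
D(\Phi(x))=0,\qquad \nabla_vD(\Phi(x))=D_z(\Phi(x))\,x\qquad\text{for all }x. \tag{13}
$$

*It is irreducible over $\mathbb C$, has total degree at most $\delta$, and has positive degree in $z$.*

*Proof.* By normality, $f(x)-v^Tx$ has a minimizer for every real $v$. So $\nabla f$ maps $\mathbb R^n$ onto $\mathbb R^n$, and $\det\nabla^2f\not\equiv0$. The Zariski closure of $\Phi(\mathbb C^n)$ is therefore an irreducible hypersurface defined over $\mathbb Q$, and its irreducible equation $D$ involves $z$.

A general line $b_0+\tau b_1$ meets this hypersurface in $\deg D$ distinct points, all in $\Phi(\mathbb C^n)$. Then $\tau$ takes exactly $\deg D$ values on (12) and is constant on each component. Proposition 6 gives $\deg D\le\delta$.

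Differentiating $D(\Phi(x))=0$ gives $\nabla^2f(x)\,(\nabla_vD-D_z\,x)=0$. Since $\det\nabla^2f\not\equiv0$, the second identity follows. ∎

Let rational numbers $0<a_0\le[A]$ and $0<\epsilon<1$ be given. By [15], if $\|v\|\le1$, every global minimizer of $f(x)-v^Tx$ has norm at most

$$
\max\{1,\ (\|M\|+\|P\|+\|p\|+1)/a_0\},
$$

where the norm of a tensor is the maximum modulus of its form on the unit sphere. Replacing each norm by the sum of the moduli of the entries gives a rational bound $R\ge1$. In the same way we obtain a rational Lipschitz constant $L_0\ge1$ for $f$ on the ball of radius $R+1$.

We recover the restriction of $D$ to a random line from one power series solution. This lifting technique comes from polynomial factorization [8] and from the solution of polynomial systems [6]. Optimization algorithms whose arithmetic cost is governed by an intrinsic degree appear in [2].

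**Algorithm 1.**

*Step 0.* Put $K=700\delta^3$ and $N=\delta^2+1$. Independently, draw $x^{(0)}$ uniformly from $\{1,\dots,K\}^n$ and $\bar v$ uniformly from $\frac{\epsilon}{4RnK}\{1,\dots,K\}^n$. Put
$$v(t)=(1-t)\nabla f(x^{(0)})+t\bar v.$$

*Step 1.* Check that $\nabla^2f(x^{(0)})$ is nonsingular. Compute, modulo $t^N$, the power series $x(t)$ with $x(0)=x^{(0)}$ and $\nabla f(x(t))=v(t)$. Put $z(t)=f(x(t))-v(t)^Tx(t)$.

*Step 2.* Among polynomials in $(t,z)$ of total degree at most $\delta$, find by linear algebra a nonzero $E$ of least degree, and then $X=(X_1,\dots,X_n)$, such that
$$
E(t,z(t))\equiv0,\qquad X(t,z(t))\equiv E_z(t,z(t))\,x(t)\pmod{t^N}.
$$

*Step 3.* Check that $E(1,\cdot)$ is nonzero and has only simple roots. For each real root $\zeta$, compute a rational point within distance $\epsilon/(4L_0)$ of $X(1,\zeta)/E_z(1,\zeta)$. Return the point with the least value of $f$.

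The algorithm reports failure if a check fails or a step cannot be completed.

**Theorem 9 (global minimization).** *Let $f$ be a rational normal quartic with a minimum manifold of codimension at most $c$. Given $f$, $c$, $a_0$, and $\epsilon$ as above, Algorithm 1 returns an $\epsilon$-global minimizer with probability at least $0.99$. It uses $2^{O(c^3)}n^{O(c)}L^{O(1)}$ bit operations, where $L$ is the bit size of the input.*

*Proof.* Put $\bar D(t,z)=D(v(t),z)$. We first show that, with probability at least $0.99$:

(i) $\nabla^2f(x^{(0)})$ is nonsingular;

(ii) $D(\bar v,\cdot)$ is nonconstant and has only simple roots;

(iii) $\bar D$ is irreducible over $\mathbb C$.

Condition (i) fails only on the zero set of a nonzero polynomial of degree at most $2n$. Condition (ii) holds unless $\bar v$ is a zero of the resultant of $D$ and $D_z$ with respect to $z$. This resultant is nonzero and has degree at most $2\delta^2$.

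For (iii), we use two known theorems.

- Bertini's theorem [10, Theorem 3.3.1]: under a dominant morphism from an irreducible variety to $\mathbb C^n$, the preimage of a general line is irreducible.
- Ruppert's theorem [17]: among complex bivariate polynomials of degree at most $r$, those that are reducible or have degree less than $r$ are the common zeros of polynomials of degree at most $r^2$ in the coefficients.

Apply the first theorem to the projection of $\{D=0\}$ to the $v$-space. For general $(v^0,\bar v)$, it shows that $D((1-t)v^0+t\bar v,z)$ is a constant times a power of an irreducible polynomial. By (ii), the exponent is one.

Now apply the second theorem, with $r\le\delta$ the degree of this bivariate polynomial for general $(v^0,\bar v)$. We obtain a nonzero polynomial in $(v^0,\bar v)$, of degree at most $\delta^3$, whose nonvanishing guarantees irreducibility. Substituting $v^0=\nabla f(x^{(0)})$ gives a polynomial of degree at most $3\delta^3$, which is nonzero because $\nabla f$ is onto.

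By the Schwartz–Zippel lemma [19], the probability that one of (i)–(iii) fails is at most

$$
(2n+2\delta^2+3\delta^3)/K\le0.01.
$$

Assume (i)–(iii). The full power series satisfies $\bar D(t,z(t))=0$. Suppose that $U$ has degree at most $\delta$ and $U(t,z(t))\equiv0$ modulo $t^N$. Then the intersection multiplicity of $U$ and $\bar D$ at $(0,z(0))$ is at least $N>\delta^2$. By Bézout's theorem and (iii), $\bar D$ divides $U$.

Consequently $E=\kappa\bar D$ for some $\kappa\ne0$. By (13), the vector $\kappa\nabla_vD(v(t),z)$ is a valid choice of $X$. Every other choice agrees with it modulo $\bar D$.

Let $\bar x$ be a global minimizer of $f(x)-\bar v^Tx$, and let $\zeta$ be the minimum value. Then $\Phi(\bar x)=(\bar v,\zeta)$. So $\zeta$ is a real simple root of $E(1,\cdot)$, and (13) gives

$$
\bar x=X(1,\zeta)/E_z(1,\zeta).
$$

If $x^*$ is a global minimizer of $f$, then

$$
f(\bar x)\le f(x^*)+\bar v^T(\bar x-x^*)\le f(x^*)+2R\|\bar v\|\le f(x^*)+\epsilon/2.
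$$

The returned point therefore has value at most $f(x^*)+3\epsilon/4$.

It remains to bound the cost. With $y=x(t)-x^{(0)}$, the equation in Step 1 takes the form $y=tb+\Psi(y)$. Here $\Psi$ has only quadratic and cubic terms, and all coefficients have bit size polynomial in $n$, $L$, and $\log\delta$. Let $\Delta$ be their common denominator, and let $\gamma\ge1$ bound the sum of their moduli.

The coefficients $y_j$ of $t^j$ are computed recursively, and induction shows that $\Delta^{2j-1}y_j$ is integral. Comparison with the scalar equation $y=\gamma(t+y^2+y^3)$ gives $\|y_j\|_\infty\le2^{O(j)}\gamma^{2j}$. So Step 1 takes time polynomial in $\delta$ and $L$.

The same holds for the rational linear algebra in Step 2, and for real root isolation and approximation in Step 3 [4]. Since $\delta=2^{25c^3}n^c$, the bound follows. ∎

## 6. Sharpness of the results

We first show that the number of linear forms in Theorem 4 has the right order.

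**Proposition 10.** *For every even $c\ge20$, there is a normal quartic with a minimum manifold of codimension $c$, with $e=0$, such that every representation* (1) *has $s\ge c^3/6-3c^2$.*

*Proof.* Let $c=2k$ and $u=(z_1,\dots,z_k)\in\mathbb C^k=\mathbb R^c$. Put

$$
g_0(u)=(|z_1|^2-1)^2+\sum_{j=2}^k|z_j-z_1z_{j-1}|^2+(\|u\|^2-k)^2 .
$$

This is a normal quartic. Its zero set is the curve $\Gamma=\{(e^{i\theta},\dots,e^{ik\theta})\}$, which lies in no hyperplane. The first $c-1$ real polynomials being squared have independent gradients on $\Gamma$. Hence, near $\Gamma$, $g_0$ is at least a positive multiple of the squared distance to $\Gamma$.

Let $\pi_1,\dots,\pi_N$ be a basis of the polynomials of degree at most three that vanish on $\Gamma$ together with their gradients. Each partial derivative of a cubic restricts on $\Gamma$ to a trigonometric polynomial of degree at most $c$. Therefore

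$$
N\ge\binom{c+3}{3}-c(2c+1)-1 .
$$

For small $\eta>0$, the polynomial

$$
f(u,v)=g_0(u)+(\|v\|^2-1)^2+\eta\sum_{i=1}^Nv_i\pi_i(u)
$$

is normal. It vanishes on $Z=\Gamma\times\{\|v\|=1\}$ and is nonnegative near $Z$. So $Z$ is a minimum manifold of codimension $c$ with $e=0$.

Suppose that (1) holds. The vectors $w$ with $(0,w)\in\ker\Lambda$ form a space of dimension at least $N-s$. Differentiating (1) along $(0,w)$ at $v=0$ gives

$$
\eta\sum_iw_i\pi_i(u)=2\sum_{j=1}^cq_j(u,0)\,\partial_wq_j(u,0).
$$

The left side is injective in $w$. Each $\partial_wq_j(u,0)$ is affine in $u$, so the right side lies in a fixed space of dimension at most $c(c+1)$. Thus $s\ge N-c(c+1)\ge c^3/6-3c^2$. ∎

Next we consider the exponents of $n$. The problem $k$-SUM asks whether one can choose an integer from each of $k$ given lists so that the sum is zero.

**Proposition 11.** *Let $k\ge1$ and $m\ge4$.*

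(i) *There is a normal quartic in $k(m+1)$ variables with a minimum manifold of codimension $4k$ and at least $(m-2)^k$ minimum levels.*

(ii) *$k$-SUM with lists of length $m$ reduces in polynomial time to $\epsilon$-global minimization of a normal quartic in at most $k(3m+1)$ variables. Whenever the answer is yes, this quartic has a minimum manifold of codimension $3k+1$.*

*Proof.* Given a list of distinct integers $a_i$, put $h(x,\tau)=q_1^2+q_2^2+q_3^2$, where

$$
q_1=\|x\|^2-1,\qquad q_2=\sum_ia_ix_i^2-\tau,\qquad q_3=\sum_ia_i^2x_i^2-\tau^2-\tfrac1{16}.
$$

Then $h$ is normal, and

$$
\sum_i(a_i-\tau)^2x_i^2=\tfrac1{16}+q_3-2\tau q_2+\tau^2q_1. \tag{14}
$$

So at any zero of $h$, the number $\tau$ is within $1/4$ of some $a_i$.

If the list contains $j-1,j,j+1$, then $h$ has a zero with $\tau=j$: give the corresponding $x_i^2$ the values $1/32$, $15/16$, $1/32$. At this zero the $x$-gradients of $q_1,q_2,q_3$ are independent, by the Vandermonde determinant.

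(i) Take the list $1,\dots,m$. On the hyperplanes $\tau=j\pm1/3$, $2\le j\le m-1$, the polynomial $h$ has a positive minimum $\gamma$. Put $\tilde h=h+\eta(\tau-2)^2$ with $0<\eta m^2<\gamma$. Near the above zero with $\tau=2$, the zeros of $\tilde h$ form a minimum manifold of codimension four.

For each $j$, the minimum of $\tilde h$ on the slab $|\tau-j|\le1/3$ is at most $\eta(j-2)^2<\gamma$. It is therefore attained in the interior and is a minimum level. It equals $0$ for $j=2$ and is at least $\eta(j-7/3)^2$ for $j\ge3$, so these $m-2$ levels are distinct. Now add $k$ copies of $\tilde h$, in separate variables, with generic positive weights.

(ii) Replace each integer $b$ in each list by the three integers $4kb-1$, $4kb$, $4kb+1$. Let $B$ bound their moduli. Let $h_l(x^{(l)},\tau_l)$ be the polynomial $h$ of the $l$th new list, and put

$$
f=\sum_{l=1}^kh_l+\Big(\sum_{l=1}^k\tau_l\Big)^2,\qquad \epsilon=(8B+8)^{-4}.
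$$

If the answer is yes, $f$ has a zero at which the $3k+1$ polynomials being squared have independent gradients. This gives the minimum manifold, and every $\epsilon$-global minimizer has $f<\epsilon$.

Conversely, suppose that $f<\epsilon$ at some point. In each block, $\|x\|^2\ge1/2$ and $|\tau|\le2B+1$, so the right side of (14) is at most $1/8$. Hence $\tau_l$ is within $3/2$ of $4kb_l$ for some $b_l$ in the $l$th original list. Then

$$
4k\Big|\sum_lb_l\Big|\le 3k/2+1<4k,
$$

so the answer is yes. ∎

Part (i) shows that the exponent of $n$ in Theorem 7 must grow linearly with $c$. Part (ii) ties the exponent in Theorem 9 to that of $k$-SUM. Pătraşcu and Williams [13] showed that an $m^{o(k)}$ time algorithm for $k$-SUM would give a subexponential algorithm for 3-SAT.

Finally, both local minimality and degree four are needed. Part (i) below uses Nesterov's cubic form [12].

**Proposition 12.** *Finding an $\epsilon$-global minimizer, with $\epsilon$ part of the input, is NP-hard for each of the following classes:*

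(i) *normal quartics with a manifold of critical points of codimension three;*

(ii) *sextics with positive definite leading form and a minimum manifold of codimension two.*

*Proof.* Take a graph with nonempty edge set $\mathcal E$ and clique number $\omega$. By the Motzkin–Straus theorem [11],

$$
\max_{\|x\|=1}\sum_{ij\in\mathcal E}x_i^2x_j^2=\mu:=\tfrac12\big(1-\tfrac1\omega\big).
$$

(i) Let $z=(u,x,y)$ with $u\in\mathbb R$, and put

$$
f(z)=(\|z\|^2-1)^2+u\,\chi(x,y),\qquad \chi(x,y)=\sum_{ij\in\mathcal E}y_{ij}x_ix_j .
$$

By the Cauchy–Schwarz inequality, the minimum of $u\chi$ on the unit sphere is $-\beta$, where $\beta=\sqrt\mu/8<1$. So $f$ is normal, and minimizing along rays gives $\min f=-\beta/(1-\beta)$. An approximation of this value to inverse polynomial accuracy determines $\omega$.

Every point with $u=0$, $\chi=0$, and $\|z\|=1$ is critical. Near such a point with $y=0$ and all $x_i\ne0$, these equations define a manifold of codimension three.

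(ii) Let $r\ge3$ be an integer and $\kappa=\frac12\big(1-\frac1{r-1}\big)$. For $z=(u,x)$, put

$$
f(z)=\|z\|^2(\|z\|^2-1)^2+u^2\Big(\kappa\|x\|^4-\sum_{ij\in\mathcal E}x_i^2x_j^2\Big).
$$

The leading form is at least $\|z\|^6/2$. The coefficient of $u^2$ is positive near $x=(1,0,\dots,0)$. So the nearby points with $u=0$ and $\|x\|=1$ form a minimum manifold of codimension two.

If $\omega<r$, then $\min f=0$. If $\omega\ge r$, taking $u^2=1/3$ and $\|x\|^2=2/3$ gives

$$
\min f\le\frac4{27}(\kappa-\mu)\le-\frac{2}{27r(r-1)}.
$$

Thus inverse polynomial accuracy decides whether $\omega\ge r$. ∎

## 7. Concluding remarks

One minimum manifold of bounded codimension makes a quartic a polynomial in boundedly many quadratics. For a normal quartic, this gives polynomially many minimum levels and, given a positive lower bound for $[A]$, a randomized polynomial time algorithm for $\epsilon$-global minimization. Algorithm 1 is a complexity result, and we make no claim about its practical efficiency.

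Two quantitative questions remain. For $c$ divisible by four, the best exponent of $n$ in the number of minimum levels lies between $c/4$ and $c$, and we have not determined it. Also, although the order $c^3$ is necessary in Theorem 4, we do not know whether the factor $2^{O(c^3)}$ is necessary in Theorems 7 and 9.
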